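# LEARNING STOCHASTIC DETERMINISTIC PUSHDOWN AND MULTI-PUSHDOWN LANGUAGES FROM CORRECTION QUERIES ALONE

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We prove that the distribution generated by a probabilistic deterministic pushdown automaton can be learned in polynomial time, in total variation distance, from correction queries that return a random completion of a prefix. The Learner asks no equivalence queries, sees no brackets or stack operations, and needs no separation between states. The result extends to automata with several stacks and any fixed number of phases, which generate copying, multiple agreements and crossed dependencies. Ordinary minimal corrections suffice to learn the legal continuations along random walks in any language that has a correct-prefix recognizer of this kind, and hence in any deterministic context-free language. The hypothesis is an efficiently computable next-letter predictor.

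Keywords: learning from queries, correction queries, deterministic pushdown automata, mildly context-sensitive languages, stochastic languages

## 1. Introduction

Angluin's algorithm [1] identifies a regular language from membership and equivalence queries. A speaker of a language can hardly answer the second kind of query, but can easily finish an incomplete sentence. This led Becerra-Bonache, Dediu and Tîrnăucă [5] to introduce correction queries. The languages of linguistic interest in this line of work are the context-free and mildly context-sensitive ones [4].

C. I. Tîrnăucă and C. Tîrnăucă [23] carried corrections over to trees, and removed equivalence queries for the subclass of injective tree languages. They asked which other kinds of correction would remove them for other classes. As in Sakakibara's work [21], their method reaches context-free string languages only if the Teacher also supplies syntactic structure.

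Without that structure much less is known. General context-free grammars are cryptographically hard to learn from membership and equivalence queries [2]. Efficient algorithms exist for special families, such as simple deterministic languages [13], unambiguous NTS languages under separation conditions [6], and certain multiple context-free languages [24].

For a stochastic language, the natural correction is a completion drawn at random by the speaker. This is the conditional sample of Kakade, Krishnamurthy, Mahajan and Zhang [14]. Liu and Moitra [19] proved that such queries suffice for every distribution whose matrix of prefixes against suffixes has polynomial rank, and theirs is the closest result to ours. Golowich, Liu and Shetty [11] treat low rank of logarithmic probabilities, with a stronger query. Some form of interaction appears necessary. From examples alone, probabilistic deterministic finite automata are as hard to learn as noisy parities [16], unless their states are well separated [7].

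A stack destroys low rank. The uniform distribution on the words $w\#w^R$ with $w\in\{0,1\}^\ell$ has rank $2^\ell$, although a pushdown automaton of size $O(\ell)$ generates it.

We show that random corrections nevertheless suffice, in polynomial time, for probabilistic deterministic pushdown automata with arbitrarily many states and stack symbols. The same holds for the multi-stack automata of La Torre, Madhusudan and Parlato [18], provided they are deterministic and have a fixed number of phases. To our knowledge, no polynomial-time learner from conditional samples has been published even for one stack.

The proof uses corrections to steer the unknown automaton by a sequence of numbers, called a seed. Words cannot be spliced freely, but seeds can. When a seed is cut into enough intervals, a run falls into a bounded number of pieces, none of which depends on all the intervals. This lets us predict the outcome for a seed from seeds in which some interval has been replaced by stored data. The prediction increases the error only by a constant factor, so it can be repeated to logarithmic depth.

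Several ingredients are known. Seeds are inverse-transform sampling, with a random shift as in [22]. The cutting of runs is a crossing-sequence argument, related to the decompositions in [20]. Cylinder products and the box inequality come from multiparty communication and hypergraph regularity [3, 12], and Karchmer [15] used them for learning in a different model. Our prediction step combines weak regularity [9] with the Frank–Wolfe iteration [8].

Section 2 gives the definitions. Section 3 presents the Learner, its analysis and an example. Section 4 treats minimal corrections, and Section 5 discusses limitations.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. The alphabet is $\Sigma$, the symbol $\dashv$ marks the end of a word, and $\Delta=\Sigma\cup\{\dashv\}$. The total variation distance is $TV(P,P')=\frac12\sum_w|P(w)-P'(w)|$.

### 2.1. Generators

**Definition 1 (generator)** A *$p$-phase generator* $A$ has finitely many states, one of them initial, and finitely many stacks, each initially holding a bottom symbol. Every state has a *phase* in $[p]$ and an *active stack*.

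Let $q$ be the current state and $z$ the top symbol of its active stack. A *transition* from $(q,z)$ removes $z$, pushes a possibly empty word on each stack, and enters a new state. A removed bottom symbol is put back at once. The phase never decreases, and the active stack changes only when the phase increases. Each pair $(q,z)$ is of one of two kinds:

- *silent*, with a single transition;
- *emitting*, with a distribution $\pi_{q,z}$ on $\Delta$ and one transition for each letter. A letter is drawn from $\pi_{q,z}$ and emitted, and its transition is taken.

The generator halts after emitting $\dashv$.

The $1$-phase generators are the probabilistic deterministic pushdown automata. The probabilities may be arbitrary real numbers.

We say that $A$ has *size at most $s$* if two conditions hold. First, $s$ bounds the numbers of states, stacks, stack symbols and letters of $\Delta$, and the number of symbols pushed by one transition. Second, every run that has not halted earlier makes its $i$-th emission within $si$ moves. If silent transitions only pop, the second condition follows from the first after increasing $s$ by one.

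We pad the output with copies of $\dashv$ and write $P_n$ for the distribution of its first $n$ letters. If words of length at least $n$ have total probability at most $\varepsilon$, then $P_n$ determines the whole distribution up to $\varepsilon$.

**Example 1** A probabilistic LL(1) grammar without empty rules gives a $1$-phase generator. Two phases suffice for $\{w\#w\}$: emit $w$ while pushing it on the first stack, transfer it silently to the second stack, and emit it again from there. Two phases also suffice for $\{a^ib^ic^i\}$ and $\{a^ib^jc^id^j\}$.

A *predictor* for a distribution $\hat P$ on $\Delta^n$ is a deterministic procedure that computes the next-letter probabilities $\hat P(a\mid u)$. It can be used to evaluate $\hat P$, to sample from it and to complete prefixes.

### 2.2. Cylinder Products

Let $Y=Y_1\times\dots\times Y_k$ be a product of finite sets with the uniform distribution, and put $\langle f,g\rangle=\mathbb E_y f(y)g(y)$.

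For $J\subseteq[k]$, a *$J$-cylinder product* is a function $\prod_{j\in J}g_j$, where $g_j:Y\to[-1,1]$ does not depend on the $j$-th coordinate. The *cylinder norm* of $T:Y\to\mathbb R$ is the least value of $\sum_i|\alpha_i|$ over all representations $T=\sum_i\alpha_i\psi_i$ by $[k]$-cylinder products $\psi_i$.

For $y,a\in Y$ and $\omega\subseteq[k]$, let $y[\omega\leftarrow a]$ be $y$ with its coordinates in $\omega$ replaced by those of $a$. Define
$$Box_J(u)=\mathbb E_{y,a}\prod_{\omega\subseteq J}u(y[\omega\leftarrow a]).$$

**Lemma 1 (Box inequality [3, 12])** *If $J\ne\emptyset$, $u:Y\to[-1,1]$, and $\psi$ is a $J$-cylinder product, then*
$$|\langle u,\psi\rangle|^{2^k}\le|\langle u,\psi\rangle|^{2^{|J|}}\le Box_J(u)\le1.$$

The middle inequality follows by fixing the coordinates outside $J$, applying Cauchy–Schwarz once for each $j\in J$, and averaging with Jensen's inequality.

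### 2.3. Measuring Errors

Let $H(t)=t^2/2$ for $|t|\le1$, and $H(t)=|t|-1/2$ otherwise. This is Huber's loss. It is convex, and its derivative is the $1$-Lipschitz function $clip(t)=\max(-1,\min(1,t))$. Put
$$d(f,g)=\mathbb E_yH(f(y)-g(y)).$$
Convexity and the inequality $H(2t)\le4H(t)$ give
$$d(f,h)\le2d(f,g)+2d(g,h).\tag{1}$$

## 3. Learning Generators from Corrections

Fix a target generator $A$. The Teacher answers one type of query.

- *Random correction query.* Given $u\in\Sigma^*$, the Teacher returns a fresh sample of the rest of the output of $A$, conditioned on the output starting with $u$. If $u$ has probability zero, the answer is a special symbol $\theta$.

Our Learner reads only the first letter of each answer.

**Theorem 2** *Fix $p\ge1$. There is a randomized algorithm which, given $\Sigma,s,n,\varepsilon$ and random corrections for a $p$-phase generator of size at most $s$, outputs a predictor for a distribution $\hat P$ such that*
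$$TV(P_n,\hat P)\le\varepsilon$$
*with probability at least $1-\varepsilon$. The algorithm and the predictor both run in time polynomial in $s$, $n$ and $1/\varepsilon$.*

The proof occupies Sections 3.1–3.5. Throughout, $k=p+2$, and the degrees of polynomials may depend on $k$.

### 3.1. Seeds

Order the letters of $\Delta$. For a distribution $\pi$ on $\Delta$ and $t\in(0,1)$, let $\pi^{-1}(t)$ be the first letter $a$ with $\sum_{b\le a}\pi(b)>t$. This letter has positive probability.

Let $M$ and $K$ be positive integers, and let $\Gamma=\{0,\dots,M-1\}$. Draw an *offset* $\vartheta$ uniformly from $\{(j-\frac12)/K: j\in[K]\}$, and put $t_r=(r+\vartheta)/M$ for $r\in\Gamma$.

A *seed* is a word $x\in\Gamma^n$. The *run on $x$* is the run of $A$ whose $i$-th emission, made from a pair $(q,z)$, is $\pi_{q,z}^{-1}(t_{x_i})$. Its $i$-th letter depends only on $x_1\cdots x_i$, and so defines a function $X_i:\Gamma^i\to\Delta$. Let $P_n'$ be the distribution of $X_1\cdots X_n$ for a uniform seed.

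**Lemma 3** *For every offset, $TV(P_n,P_n')\le ns/M$. With probability at least $1-s^3/K$, the offset has the following property: for every $\beta>0$, any value $X_i(x)$ can be computed with error probability at most $\beta$ from $O(n(KM)^2\log(2ns/\beta))$ random corrections.*

*Proof.* A prefix $u\in\Sigma^*$ of positive probability determines the run up to the next emission. It therefore determines the distribution $\pi_u=\pi_{q,z}$ used there, which is the distribution of the first letter of a correction of $u$.

Under $P_n'$, the next letter after $u$ is $a$ with probability $|\{r:\pi_u^{-1}(t_r)=a\}|/M$. This differs from $\pi_u(a)$ by at most $1/M$. Coupling the two processes letter by letter proves the first claim.

The distributions $\pi_{q,z}$ have at most $s^3$ cumulative sums altogether. As $r$ and $\vartheta$ vary, the points $t_r$ form a grid with spacing $1/(KM)$. Each cumulative sum is at distance less than $1/(2KM)$ from at most one grid point. Hence, with probability at least $1-s^3/K$, every $t_r$ is at distance at least $1/(2KM)$ from every cumulative sum.

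In that case, estimates of the cumulative sums of $\pi_u$ with error less than $1/(2KM)$ determine $\pi_u^{-1}(t_r)$ exactly. By Hoeffding's inequality, $O((KM)^2\log(2ns/\beta))$ corrections of $u$ give such estimates with error probability at most $\beta/n$. We compute $X_1,\dots,X_i$ one after another in this way. □

We can thus simulate membership queries to the functions
$$f_{i,a}:\Gamma^i\to\{0,1\},\qquad f_{i,a}(x)=1\iff X_i(x)=a.$$
It remains to learn these functions under the uniform distribution.

### 3.2. Cutting a Run into Pieces

A partition of $[n]$ into consecutive nonempty intervals $I_1,\dots,I_k$ identifies $\Gamma^n$ with $\Gamma^{I_1}\times\dots\times\Gamma^{I_k}$. We say that $f:\Gamma^n\to[-1,1]$ is *$(k,R)$-simple* if its cylinder norm is at most $R$ for every such partition.

**Lemma 4** *There is a constant $c_p$ such that, for every offset, all the functions $f_{i,a}$ with $i\le n$ are $(p+2,R)$-simple with $R=(2sn)^{c_p}$.*

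*Proof.* It suffices to treat $i=n$. Fix the intervals, and stop each run at its $n$-th emission or when it halts.

*Pieces.* The phase of a move is that of the state it leaves. The interval of a move is the one containing the next unread position of the seed. A *segment* is a maximal sequence of consecutive moves with the same phase and the same interval. There are at most $p+k-1$ segments, and the active stack is constant in each.

We cut the segments into *pieces*, in chronological order. The *owner* of a stack symbol is the piece that pushed it. The initial bottom symbols are owned by a fictitious piece.

Call a move *deep* if it removes a symbol that was already on the stack when its segment began. Equivalently, it starts at a lower height of the active stack than every earlier move of its segment. In particular, the first move of a segment is deep. We cut the segment

- before its last deep move, and
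- before every deep move that removes a symbol whose owner differs from that of the symbol removed by the preceding deep move.

The last piece of the segment is called *final*, and the others are called *descending*. A final piece has one deep move, namely its first. A descending piece is followed by a deep move, so it leaves nothing of its own on the active stack. Its deep moves remove symbols with a common owner, called its *source*. Every move that is not deep removes a symbol pushed by its own piece.

On each stack, the symbols with a given owner are contiguous. So a segment preceded by $e$ pieces has at most $e+1$ pieces, and a run has at most $2^{p+k}$ pieces.

*Dependence.* We assign to each piece $e$ a set $D(e)$ of intervals. For the fictitious piece this set is empty. For a final piece it consists of the interval of that piece. For a descending piece it consists of the interval of that piece together with the set assigned to its source.

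Suppose that the source of a descending piece $e$ is itself descending. Then the source left symbols on a stack that was inactive for it and is active for $e$, so it belongs to an earlier phase. By induction, a piece $e$ of phase $j$ satisfies $|D(e)|\le j+1$. In particular,
$$|D(e)|\le p+1<k.\tag{2}$$

*Transcripts.* At most $p$ stacks are ever active in a run, and we ignore the others. The *transcript* of the run records the last letter emitted and, for each piece in order:

- its type and its number of moves;
- the state, the number of emitted letters and the stack heights at its start;
- if it is final, the symbol removed by its first move.

A run has at most $sn$ moves, and the heights are at most $1+s^2n$. Hence there are at most $(2sn)^{c_p}$ transcripts, for a suitable $c_p$.

The transcript determines $X_n$. It also determines the owner of every stack position at the start of every piece. Indeed, on an inactive stack a piece takes over the positions above its initial height. On the active stack, a descending piece takes over nothing, and a final piece takes over the positions from its initial height upward. Thus the transcript determines the sources and the sets $D(e)$.

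*Recombination.* Let $S$ be the set of seeds with a given transcript. For each piece $e$, let $C_e$ be the set of seeds that agree with some member of $S$ on all the intervals in $D(e)$. We claim that
$$S=\bigcap_eC_e.\tag{3}$$

One inclusion is immediate. For the other, let $x\in\bigcap_eC_e$, and for each $e$ choose a witness $x^e\in S$ that agrees with $x$ on $D(e)$. We prove the following statement by induction over the pieces:

> During the time span of $e$, the run on $x$ takes the same transitions as the run on any $x'\in S$ that agrees with $x$ on $D(e)$.

Apply the induction hypothesis to the earlier pieces and their witnesses. It shows that the run on $x$ enters the span of $e$ with the recorded state, number of emitted letters and heights. It also shows that every stack position was last written during the span of its recorded owner. The symbols that a piece leaves on the stacks are determined by its transitions.

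If $e$ is descending with source $o$, then $D(o)\subseteq D(e)$. So the runs on $x$ and $x'$ take the same transitions during $o$. They therefore hold the same symbols in all the positions removed by the deep moves of $e$.

If $e$ is final, let $o$ own the top symbol of its active stack. The runs on $x$ and $x^o$ take the same transitions during $o$. Hence, in the run on $x$, this symbol is the recorded one, as it is in the run on $x'$. In either case, if $o$ is fictitious, the symbol in question is the bottom symbol in every run.

Thus the two runs start $e$ in the same state. They agree on all the older stack symbols and all the seed positions that the run on $x'$ reads during $e$. By determinism they take the same transitions, which completes the induction.

In each span, the run on $x$ now has the same states, emissions and heights as the run on its witness. The moves of a descending piece all start above the height at which that piece ends. It follows that every span starts with a deep move and has the same deep moves as in the witness. The segments and owners also agree, so the run on $x$ is cut at the recorded places and has the given transcript. This proves (3).

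By (2), the indicator of each $C_e$ is independent of at least one interval. Grouping these indicators by such an interval shows that the indicator of $S$ is a $[k]$-cylinder product. Finally, $f_{n,a}$ is the sum of the indicators of the disjoint sets $S$ whose transcript has $X_n=a$. □

### 3.3. Filling in a Missing Entry

Let $T:Y_1\times\dots\times Y_k\to[-1,1]$ have cylinder norm at most $R$, where $R\ge1$ is an integer. Suppose we have $k$ approximations $F_1,\dots,F_k$ of $T$, but can evaluate $F_c$ only at points whose $c$-th coordinate comes from a stored list. We want an approximation that can be evaluated everywhere. Its error must be within a factor of the given errors that does not depend on $R$.

Let $1/\delta$ be a positive integer, and put
$$B_0=R,\qquad B_c=B_{c-1}(B_{c-1}/\delta)^{2^k}\quad(1\le c\le k).$$
Let $m$ be the least positive integer with $2B_k^2(1+\ln m)/m\le\delta$. All these numbers are polynomial in $R/\delta$. Let $round$ denote rounding toward zero to a multiple of $\delta/B_k$.

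The following procedure defines a sequence of functions on $Y$. Only its random choices are stored.

**Procedure** FILL$(F_1,\dots,F_k)$

1. Put $\varphi_{0,j}=1$ for all $j\in[m]$.
2. For $c=1,\dots,k$, put $J=\{c,\dots,k\}$ and $G_{c,0}=0$. Then, for $t=1,\dots,m$, draw an *anchor* $a\in Y$ and an index $j\in[m]$, uniformly and independently, and define
$$\begin{aligned}
r&=round(clip(F_c-G_{c,t-1})),\qquad u=r\,\varphi_{c-1,j},\\
\varphi_{c,t}(y)&=\varphi_{c-1,j}(y)\prod_{\omega\subseteq J,\ c\in\omega}u(y[\omega\leftarrow a]),\\
\psi_{c,t}(y)&=\prod_{\emptyset\ne\omega\subseteq J\setminus\{c\}}u(y[\omega\leftarrow a]),\\
G_{c,t}&=\frac{B_c}{t}\sum_{t'=1}^{t}\varphi_{c,t'}\,\psi_{c,t'}.
\end{aligned}$$
3. Return $F=clip(G_{k,m})$.

Let $Grid(y)$ consist of the points each of whose coordinates is taken from $y$ or from one of the $km$ anchors. Let $Grid_c(y)$ be the subset in which the $c$-th coordinate is taken from an anchor.

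**Lemma 5** *Let $F_1,\dots,F_k:Y\to[-1,1]$ be fixed, and let $F$ be the function returned by FILL.*

1. *The value $F(y)$ can be computed in polynomial time from the values of $F_c$ on $Grid_c(y)$, for $c\in[k]$.*
2. $\displaystyle \mathbb E\,d(F,T)\le\sum_{c=1}^k4^{k-c}\bigl(6\,d(F_c,T)+8\delta\bigr).$

*Proof.* 1. By induction on $(c,t)$, we compute $\varphi_{c,t}$ on $Grid(y)$ and $G_{c,t}$ on $Grid_c(y)$. The values already available give $u$ on $Grid_c(y)$. If $z\in Grid(y)$ and $c\in\omega$, then $z[\omega\leftarrow a]\in Grid_c(y)$, which gives $\varphi_{c,t}(z)$. If $z\in Grid_c(y)$, then every $z[\omega\leftarrow a]$ lies in $Grid_c(y)$, which gives $\psi_{c,t}(z)$ and $G_{c,t}(z)$.

For $c=k$, the product defining $\psi_{k,t}$ is empty. Hence $G_{k,m}$ is known on all of $Grid(y)$, and in particular at $y$.

The grid has at most $(km+1)^k$ points. Each value of a function $\varphi_{c,t}$ or $\psi_{c,t}$ is a product of rounded numbers, and the number of factors depends only on $k$. So these values, and those of $F$, have $O(\log(2R/\delta))$ bits.

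2. Put $G_0=T$ and $G_c=G_{c,m}$. Fix $c$, condition on the choices of the earlier stages, and write $G^*=G_{c-1}$. We first prove that
$$\mathbb E\,d(F_c,G_c)\le d(F_c,G^*)+4\delta.\tag{4}$$

Consider step $t$, conditioned on all earlier steps. Write
$$G=G_{c,t-1},\quad \rho=clip(F_c-G),\quad W=\varphi_{c,t}\psi_{c,t},\quad b=\frac1m\sum_{j=1}^mBox_J(r\varphi_{c-1,j}).$$
By the definition of $W$, we have $\mathbb E\langle r,W\rangle=b$.

If $c>1$, then $G^*$ is $B_{c-1}$ times the average of the functions $\varphi_{c-1,j}\psi_{c-1,j}$. Each factor of $\psi_{c-1,j}$ is independent of some coordinate in $J$, so $\psi_{c-1,j}$ is a $J$-cylinder product. Lemma 1 and concavity give
$$\langle r,G^*\rangle\le B_{c-1}\,b^{1/2^k}.$$
For $c=1$, the same bound follows from Lemma 1 and the cylinder norm of $T$.

If $\langle r,G^*\rangle>\delta$, this bound implies $b>(\delta/B_{c-1})^{2^k}$, and hence $B_cb>B_{c-1}\ge\langle r,G^*\rangle$. Since $b\ge0$, in all cases $B_cb\ge\langle r,G^*\rangle-\delta$. Now $|r-\rho|\le\delta/B_k$, while $|B_cW|$ and $|G^*|$ are at most $B_k$. Therefore
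$$\mathbb E\langle\rho,B_cW\rangle\ge\langle\rho,G^*\rangle-3\delta.\tag{5}$$

We have $G_{c,t}=G+(B_cW-G)/t$ and $|B_cW-G|\le2B_c$. As $H'=clip$ is $1$-Lipschitz,
$$d(F_c,G_{c,t})\le d(F_c,G)-\frac1t\langle\rho,B_cW-G\rangle+\frac{2B_c^2}{t^2}.\tag{6}$$
As $H$ is convex,
$$\langle\rho,G^*-G\rangle\ge d(F_c,G)-d(F_c,G^*).\tag{7}$$

Let $g_t=\mathbb E\,d(F_c,G_{c,t})-d(F_c,G^*)$, where the expectation is over the whole stage. Combining (5)–(7) yields
$$t\,g_t\le(t-1)g_{t-1}+3\delta+2B_c^2/t.$$
Summing over $t$ gives $g_m\le3\delta+2B_c^2(1+\ln m)/m\le4\delta$, which is (4).

Finally, put $e_c=d(F_c,T)$ and $L_c=\mathbb E\,d(G_c,T)$. Using (1), then (4), then (1) again, we obtain
$$L_c\le2e_c+2(2e_c+2L_{c-1}+4\delta)=4L_{c-1}+6e_c+8\delta.$$
Since $L_0=0$ and clipping does not increase the distance to $T$, the claim follows. □

### 3.4. Observation Tables

Let $f:\Gamma^n\to[-1,1]$ be $(k,R)$-simple. We apply FILL recursively, until almost every position of the input has been replaced by stored data. To keep the number of words involved polynomial, we bound the number of fragments from which they are spliced.

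A *pattern* is a partition of $[n]$ into intervals, called *fragments*, each marked *open* or *closed*. We build a $k$-ary tree of patterns whose root is a single open fragment. A pattern with fewer than $k$ open positions is a leaf. For any other pattern, with $\ell$ open positions, we choose a partition of $[n]$ into intervals $I_1,\dots,I_k$ by one of two rules.

- *Merging.* If there are at least $k^2$ fragments, every $I_c$ is a union of at least $k$ fragments.
- *Splitting.* Otherwise, every $I_c$ contains at least $\lfloor\ell/k\rfloor$ open positions.

To obtain the $c$-th child, cut the fragments at the ends of the intervals, and then replace all the fragments inside $I_c$ by one closed fragment.

Splitting adds at most $k-1$ fragments, and merging removes at least $k-1$. So every pattern has fewer than $k^2+k$ fragments, and two merging steps are never consecutive. No step opens a position, and splitting multiplies $\ell$ by at most $1-1/(2k)$. The tree therefore has depth at most $h=\lceil4k\ln n\rceil+2$, and has polynomially many nodes.

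We attach a function $F_v:\Gamma^n\to[-1,1]$ to every node $v$. At a leaf, $F_v=f$. At an inner node, $F_v$ is obtained by applying FILL to the functions of its children, using the intervals chosen at $v$ and fresh random choices. Let $\mathcal A\subseteq\Gamma^n$ be the set of all anchors drawn in the tree.

**Definition 2 (observation table)** The *observation table* of $f$ contains the random choices made above. For every leaf, it also contains the value of $f$ on each word that agrees, on every closed fragment of that leaf, with some anchor in $\mathcal A$. Different fragments may use different anchors.

**Lemma 6** *Let $f$ be a $(k,R)$-simple function with values in $\{0,1\}$, and let $0<\eta<1$. For a suitable $\delta$, we have $\mathbb E\,d(F_{root},f)\le\eta$. The table can be built with membership queries, and $F_{root}$ can then be evaluated without queries, both in time polynomial in $n,|\Gamma|,R$ and $1/\eta$.*

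*Proof.* The choices at a node are independent of the functions of its children. If each child has expected error at most $e$, Lemma 5 bounds the expected error of the node by $4^k(2e+3\delta)$. Leaves have error zero, so the root has expected error at most $(5\cdot4^k)^h\delta$. Take
$$1/\delta=\lceil(5\cdot4^k)^h/\eta\rceil.$$
This is polynomial in $n/\eta$, and therefore $m$ and $|\mathcal A|$ are polynomial as well. Each leaf contributes at most $(|\mathcal A|+1)^{k^2+k}|\Gamma|^k$ entries to the table.

To evaluate $F_{root}(x)$, call a word *admissible* for $v$ if it agrees with an anchor on each closed fragment of $v$, and with an anchor or with $x$ on each open fragment. A node has at most $(|\mathcal A|+1)^{k^2+k}$ admissible words. The word $x$ is admissible for the root, and the admissible words of every leaf are in the table.

Let $y$ be admissible for an inner node $v$, and let $z\in Grid_c(y)$. Then $z$ is admissible for the $c$-th child. Indeed, $z$ agrees with an anchor on $I_c$. Every other fragment of the child lies inside a fragment of $v$ with the same mark. It also lies inside one interval $I_j$, on which $z$ agrees with $y$ or with an anchor.

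By the first part of Lemma 5, we can therefore compute every $F_v$ on all its admissible words, from the leaves upward. This takes polynomial time. □

### 3.5. The Learner $L_{MPD}C$

Suppose that we have approximations $\hat X_i:\Gamma^i\to\Delta$ of the functions $X_i$. They act on seeds, whereas a predictor must act on words. To connect the two, draw independent uniformly random linear orders $\prec_1,\dots,\prec_n$ on $\Gamma$, and keep them fixed.

We assign seeds to prefixes inductively, starting with the empty seed for the empty prefix. If a prefix $u$ of length $i-1$ has seed $x$, put
$$\hat P(a\mid u)=\frac{|\{r\in\Gamma:\hat X_i(xr)=a\}|}{M}.\tag{8}$$
If this number is positive, give $ua$ the seed $xr$, where $r$ is the $\prec_i$-least element of the set in (8). For a prefix without a seed, let $\hat P(\cdot\mid u)$ be uniform.

**Lemma 7** *In expectation over the orders,*
$$\mathbb E\,TV(\hat P,P_n')\le M\sum_{i=1}^n\Pr_{x\in\Gamma^i}[\hat X_i(x)\ne X_i(x)].$$

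*Proof.* Perform the same construction with $X_i$ in place of $\hat X_i$. The map $r\mapsto X_i(xr)$ depends only on the prefix produced by $x$. So this ideal construction yields $P_n'$, whatever the orders are.

Sample from both constructions together, using at each step the same uniform element of $\Gamma$ to select the next letter. The two samples agree as long as $\hat X_i(xr)=X_i(xr)$ for all $r$, where $x$ is the current ideal seed.

In the ideal construction, a class of the partition of $\Gamma$ induced by $X_i(x\,\cdot)$ is chosen with probability proportional to its size. Averaged over $\prec_i$, its least element is uniform in that class. Hence the ideal seed is uniformly distributed. A union bound over $i$ and $r$ completes the proof. □

**Algorithm 1** The Learner $L_{MPD}C$

1. Put $M=\lceil2ns/\varepsilon\rceil$, $K=\lceil3s^3/\varepsilon\rceil$ and $\eta=\varepsilon^2/(48snM)$. Take $R$ from Lemma 4.
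2. Draw the offset $\vartheta$.
3. For every $i\in[n]$ and $a\in\Delta$, build the observation table of $f_{i,a}$ with accuracy $\eta$, obtaining its entries from corrections as in Lemma 3. Let $F_{i,a}$ be the function at its root.
4. Let $\hat X_i(x)$ be the first letter $a$ that maximizes $F_{i,a}(x)$.
5. Draw $\prec_1,\dots,\prec_n$ and return the predictor (8).

*Proof of Theorem 2.* By Lemmas 4 and 6, the total number of table entries is bounded by a known polynomial $N$. Apply Lemma 3 with $\beta=\varepsilon/(3N)$. The offset is unsuitable with probability at most $\varepsilon/3$. If it is suitable, some entry is wrong with probability at most $\varepsilon/3$. It therefore suffices to show that the algorithm with exact entries fails with probability at most $\varepsilon/3$.

If $\hat X_i(x)\ne X_i(x)$, then $|F_{i,a}(x)-f_{i,a}(x)|\ge1/2$ for some $a$. Since $H(1/2)=1/8$, the expected error probability of $\hat X_i$ is at most $8s\eta$. Lemma 7 gives
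$$\mathbb E\,TV(\hat P,P_n')\le8snM\eta=\varepsilon^2/6.$$
By Markov's inequality, this distance exceeds $\varepsilon/2$ with probability at most $\varepsilon/3$. Also, $TV(P_n',P_n)\le\varepsilon/2$ by Lemma 3. This proves the accuracy claim.

Lemmas 3 and 6 bound the learning time by a polynomial. The predictor makes at most $snM$ evaluations of the functions $F_{i,a}$, each of which takes polynomial time. □

### 3.6. Running Example

Consider a $1$-phase generator with opening brackets $a,b$ and closing brackets $\bar a,\bar b$. It opens a bracket of each kind with probability $1/4$. With probability $1/2$ it closes the innermost open bracket, or stops if there is none. For $M=4$, the seed letters $0$ and $1$ open a bracket, while $2$ and $3$ close one or stop.

The seed $010\,|\,221\,|\,233$ produces $aba\,|\,\bar a\bar bb\,|\,\bar b\bar a\dashv$. Replacing the first third of this word by $bbb$ gives an impossible word. Replacing the first third of the seed by $111$ gives the legal word $bbb\,|\,\bar b\bar bb\,|\,\bar b\bar b\dashv$, because the corrections adjust the closing brackets.

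Table 1 lists the pieces of the first run.

| Piece | Moves | Type | Source or recorded symbol | $D(e)$ |
|---|---|---|---|---|
| $e_1$ | 1–3 | final | bottom symbol | $I_1$ |
| $e_2$ | 4–5 | descending | $e_1$ | $I_1,I_2$ |
| $e_3$ | 6 | final | $a$ | $I_2$ |
| $e_4$ | 7–8 | descending | $e_3$ | $I_2,I_3$ |
| $e_5$ | 9 | final | bottom symbol | $I_3$ |

Table 1: The pieces of the run on $010\,|\,221\,|\,233$

No piece depends on all three intervals. The Learner never has to find these pieces, since their existence is enough to make FILL accurate.

## 4. The Class of Correct-Prefix Languages

We now return to the deterministic corrections of [5]. The *minimal correction* of $u$ with respect to a language $L$ is the first word $v$, by length and then lexicographically, such that $uv\in L$. If there is no such word, it is $\theta$.

Efficient exact identification from these queries alone is impossible even for finite automata. The Teachers for $\Sigma^*$ and $\Sigma^*\setminus\{w\}$ differ only on the query $w$. Approximate learning, however, is possible far beyond the regular languages.

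**Definition 3 (correct-prefix languages)** A nonempty language $L$ has a *correct-prefix recognizer* with $p$ phases and size at most $s$ if some $p$-phase generator of size at most $s$ emits with positive probability exactly the prefixes of the words in $L\dashv$.

Once the probabilities are forgotten, this is a deterministic automaton that rejects at the first letter after which no completion exists. Every nonempty deterministic context-free language has such a recognizer with one phase, given by the canonical parser of a reduced LR(1) grammar [17]. If the grammar has no empty rules, $s$ is polynomial in the size of the grammar and its parser. The languages in Example 1 have such recognizers too.

Let $Next(u)$ be the set of letters $a\in\Delta$ such that $ua$ is a prefix of a word in $L\dashv$. In particular, $u\in L$ if and only if $\dashv\in Next(u)$. The *random walk* in $L$ starts with the empty word and repeatedly appends a uniformly chosen letter of $Next(u)$, until it appends $\dashv$.

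**Theorem 8** *Fix $p$, and let $L$ have a correct-prefix recognizer with $p$ phases and size at most $s$. From minimal corrections alone, in time polynomial in $s,n$ and $1/\varepsilon$, one can construct a polynomial-time procedure with the following property, except with probability $\varepsilon$. With probability at least $1-\varepsilon$ over the random walk in $L$, the procedure computes $Next(u)$ correctly for all prefixes $u\in\Sigma^*$ of the walk with $|u|<n$.*

*Proof.* Replace each distribution of the generator in Definition 3 by the uniform distribution on its support. This gives a generator of size at most $s$ for the random walk. Let $P_n$ be its distribution.

The minimal corrections of $u$ and of the words $ua$, for $a\in\Sigma$, determine $Next(u)$. So we can simulate the first letter of a random correction. Apply Theorem 2 with accuracy $\varepsilon'=\varepsilon/(8sn)$, and let the procedure return $\{a:\hat P(a\mid u)>1/(2s)\}$.

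Every letter of $Next(u)$ has probability at least $1/s$. Hence a wrong answer at $u$ implies $\|P_n(\cdot\mid u)-\hat P(\cdot\mid u)\|_1\ge1/(2s)$. For each $i<n$, the triangle inequality gives
$$\sum_{|u|=i}P_n(u)\,\|P_n(\cdot\mid u)-\hat P(\cdot\mid u)\|_1\le4\,TV(P_n,\hat P)\le4\varepsilon'.$$
Markov's inequality and a union bound over $i$ bound the probability of any wrong answer by $8sn\varepsilon'=\varepsilon$. □

**Corollary 9** *Every nonempty deterministic context-free language is learnable in the sense of Theorem 8 from minimal corrections, without equivalence queries or structural information. The time is polynomial in $n$, $1/\varepsilon$ and the size of a correct-prefix recognizer.*

## 5. Concluding Remarks

Corrections alone suffice for approximate learning of deterministic generators with unbounded nesting, and of several standard constructions beyond the context-free languages.

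The result also covers translations, one of the applications envisaged in [23]. Suppose that a $p$-phase generator writes a translation of its sentence on an additional stack. Two more phases reverse that stack and emit the translation after the sentence. Theorem 2 then learns their joint distribution.

A bound on the number of phases is necessary if pseudorandom functions [10] exist. With polynomially many phases, two stacks simulate any polynomial-time computation. A generator can then emit a uniform word followed by the value of a pseudorandom function on that word. Each correction can be simulated with one query to the function, and an accurate predictor would predict its value at a fresh point.

Our result has three limitations. The degree of the polynomial is very large, even for one phase. The hypothesis is a predictor, and we do not recover an automaton or a grammar. Finally, Lemma 4 requires every random choice of the generator to be visible in the emitted letter. This need not hold for a probabilistic context-free grammar, even an unambiguous one, and we leave open whether all such grammars can be learned from random corrections in polynomial time.
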